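\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{microtype}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
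\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{PhaseLift for Coded Diffraction Patterns:\\
An Entropy Proof of the Optimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval from coded diffraction patterns asks for a signal
$\x_0\in\CC^n$ given the Fourier intensities of several randomly masked copies
of it. Huang and Li recently showed that the PhaseLift feasibility program
solves this problem from $\mathcal{O}(\omega\log n)$ masks with probability at
least $1-n^{-\omega}$, a rate that cannot be improved in general. They obtain
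it by building a dual certificate with an adaptive golfing scheme.

We give a short, self-contained proof of their theorem under the same
hypotheses. It uses no dual certificate, no truncation, no tangent space
injectivity estimate and no matrix concentration inequality. We follow the
minimizer of an entropy potential over the error directions that the masks have
not yet excluded. A moment estimate for a single mask shows that the minimum
rises at a steady rate, and after $\mathcal{O}(\log n)$ masks no direction is
left.
\end{abstract}

\section{Introduction}

A detector in a diffraction experiment sees the modulus of a Fourier transform
but not its phase, and one such pattern usually fails to determine the object.
A standard remedy is to repeat the experiment behind several known masks. For a
signal $\x_0\in\CC^n$, this produces the coded diffraction pattern (CDP)
measurements
\begin{equation}\label{eq:cdp}
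 y_{k,\ell}=\abs{\ip{\vf_k}{\D_\ell\x_0}}^2,
 \qquad 1\le k\le n,\quad 1\le \ell\le L,
\end{equation}
where $\vf_k=(e^{-2\pi\mathrm{i}jk/n})_{j=1}^n$ and the masks
$\D_1,\ldots,\D_L$ are diagonal matrices. When the masks are random, the $nL$
measurements form only $L$ independent blocks. This makes it hard to determine
how large $L$ has to be.

Most is known for PhaseLift~\cite{CESV,CSV}, a semidefinite program for the
matrix $\x_0\x_0^*$. Cand\`es, Li, and Soltanolkotabi~\cite{CLS} showed that it
succeeds with $\mathcal{O}(\log^4n)$ masks. Gross, Krahmer, and
Kueng~\cite{GKK} lowered this to $\mathcal{O}(\log^2n)$, and observed that no
method can work with fewer than order $\log n$ erasure masks. Huang and
Li~\cite{HL} closed the gap by proving that $\mathcal{O}(\log n)$ masks are
enough. Cai, Jin, Wu, and Xia~\cite{CJWX} have since obtained stability under
noise with the same order of masks.

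All four analyses combine an injectivity estimate on the tangent space at
$\x_0\x_0^*$ with a dual certificate built by the golfing scheme of
Gross~\cite{Gross}. At the optimal rate this is a substantial undertaking. The
proof in~\cite{HL} truncates the measurement operator, bounds the bias, radius
and variances of the truncated operator, and applies matrix and vector
Bernstein inequalities. It then splits the masks into batches of decreasing
size, repeats the steps that fail, and bounds the cost of the repetitions. The
injectivity estimate needs a further argument, taken from~\cite{GKK}. This
raises a question:
\begin{quote}
\textbf{\textit{Does the optimal rate follow directly from scalar moment
estimates for one mask?}}
\end{quote}

We show that it does. After rescaling, any error that PhaseLift could make lies
in one of $4n$ fixed compact convex sets. On each set we minimize a single
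potential, a squared Euclidean norm minus an entropy, and impose the
measurement constraints one mask at a time. The next mask is independent of the
current minimizer, so on average the minimizer violates the new constraints by
a fixed fraction of its norm. Strong convexity then pushes the minimum up. The
range of the potential leaves room for only $\mathcal{O}(\log n)$ such
increases, after which no point of the set satisfies the constraints.

Measuring progress by entropy is a familiar idea in boosting and online
learning~\cite{TRW,WLR,ACHKN}; in particular, minimizing again over all
constraints seen so far is the totally corrective update of~\cite{WLR}. The
work closest in method to ours is that of Fran\c{c}a, Brand\~ao, and
Kueng~\cite{FBK}. They combine this idea with the ability of a random basis to
distinguish two fixed quantum states, and approximate a pure state to accuracy
$\varepsilon$ in $\mathcal{O}(\varepsilon^{-2}\log n)$ updates. Bounds on
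distinguishability come from Berger's moment method~\cite{Berger}, as
in~\cite{AE,MWW}, and we use a third moment version of it. It is also standard
to express exact recovery by saying that a kernel misses a cone~\cite{CRPW}.
What we add is the decomposition of this cone and the choice of potential,
which together yield exact recovery with no accuracy parameter.

\subsection{Problem Setup}

\paragraph{CDP Measurements.}
Write $\mH_n$ for the real vector space of Hermitian $n\times n$ matrices, and
put $\X_0:=\x_0\x_0^*$. The data~\eqref{eq:cdp} are the entries of $\mA(\X_0)$,
where
\begin{equation*}
 \mA:\mH_n\to\mathbb{R}^{nL},\qquad
 \mA(\Z):=\{\vf_k^*\D_\ell\Z\D_\ell^*\vf_k\}_{1\le k\le n,\,1\le\ell\le L}.
\end{equation*}

\paragraph{Random Mask Model.}
Our hypotheses are those of~\cite{HL}, which go back to~\cite{CLS,GKK}.

\begin{assumption}\label{ass:mask}
The $nL$ diagonal entries of $\D_1,\ldots,\D_L$ are independent copies of a
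complex random variable $d$ that has the same law as $-d$ and satisfies
\begin{equation*}
 \abs{d}\le M\ \text{ almost surely},\qquad
 \nu:=\E\abs{d}^2>0,\qquad \E\abs{d}^4=2\nu^2.
\end{equation*}
If $n$ is even, we also require $\E d^2=0$.
\end{assumption}

This covers the octanary masks of~\cite{CLS}. For odd $n$ it also covers the
erasure masks, whose entries equal $\sqrt2,0,-\sqrt2$ with probabilities
$\frac14,\frac12,\frac14$.

\paragraph{PhaseLift Program.}
As in~\cite{GKK,HL}, the norm of the signal is known and scaled to one. The
program is
\begin{equation}\label{eq:PhaseLift}
 \text{find }\Z\in\mH_n\quad\text{subject to}\quad
 \mA(\Z)=\mA(\X_0),\quad \Z\succeq0,\quad \tr(\Z)=1.
\end{equation}

\subsection{Main Theorem}

The following is~\cite[Theorem~1]{HL}, with an explicit constant.

\begin{theorem}\label{thm:main}
Fix $n\ge2$, a unit vector $\x_0\in\CC^n$ and $\omega\ge1$. Let the masks
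satisfy Assumption~\ref{ass:mask}, and let
\begin{equation*}
 L\ge C\,\omega\log n,\qquad\text{where } C:=4\cdot10^8\,\frac{M^8}{\nu^4}.
\end{equation*}
Then, with probability at least $1-n^{-\omega}$, the
program~\eqref{eq:PhaseLift} has no feasible point other than $\X_0$, and so
determines $\x_0$ up to a global phase.
\end{theorem}

Three comments place the statement in context.

\begin{enumerate}
\item \textbf{Optimal Sampling Rate:}
For erasure masks, order $\omega\log n$ masks are necessary at this success
probability; see~\cite[Appendix~A]{HL} and the earlier~\cite[Lemma~19]{GKK}.

\item \textbf{Parameter Dependence:}
The constant stated in~\cite{HL} is of order
$\frac{M^8}{\nu^4}[1+\log^2(M^4/\nu^2)]$. The logarithmic factor does not arise
here. We have not tried to optimize the numerical factor.

\item \textbf{Role of the Mask Model:}
Beyond their independence, the proof uses nothing about the masks except the
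two inequalities of Lemma~\ref{lm:mask}.
\end{enumerate}

\section{Proofs}

We write $\ip{\vu}{\vv}=\vu^*\vv$, and use $\norm{\cdot}_2$, $\norm{\cdot}_F$
and $\norm{\cdot}_*$ for the Euclidean, Frobenius and trace norms. Logarithms
are natural. Each mask $\D$ defines a seminorm on $\mH_n$,
\begin{equation*}
 \norm{\bH}_{\D}:=\frac1n\sum_{k=1}^n\abs{\vf_k^*\D\bH\D^*\vf_k},
\end{equation*}
and $\bH\in\ker\mA$ exactly when $\norm{\bH}_{\D_\ell}=0$ for all $\ell$.

\subsection{Preliminaries}

We need one fact about the masks and one about entropy.

\subsubsection{Estimates for One Mask}

The second moment computation in the next proof is the near isotropy
of~\cite[Lemma~3.1]{CLS} and~\cite[Lemma~7]{GKK}.

\begin{lemma}\label{lm:mask}
Let $\D=\operatorname{diag}(d_1,\ldots,d_n)$ be a mask as in
Assumption~\ref{ass:mask}. Almost surely,
\begin{equation}\label{eq:upper}
 \norm{\bH}_{\D}\le M^2\norm{\bH}_*\qquad\text{for all }\bH\in\mH_n.
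\end{equation}
For each fixed nonzero $\bH\in\mH_n$,
\begin{equation}\label{eq:lower}
 \E\norm{\bH}_{\D}\ge\frac{\nu^2}{30M^2}\,\frac{\norm{\bH}_F^4}{\norm{\bH}_*^3}.
\end{equation}
\end{lemma}

\begin{proof}
Take a spectral decomposition $\bH=\sum_r\lambda_r\vu_r\vu_r^*$. Parseval's
identity gives $\norm{\vu_r\vu_r^*}_{\D}=\norm{\D\vu_r}_2^2\le M^2$,
and~\eqref{eq:upper} follows by the triangle inequality.

For~\eqref{eq:lower}, let $k$ be uniform on $\{1,\ldots,n\}$ and independent of
$\D$, and put $\xi:=\vf_k^*\D\bH\D^*\vf_k$. Then
$\E\norm{\bH}_{\D}=\E\abs{\xi}$. Since
$(\E\xi^2)^2\le\E\abs{\xi}\cdot\E\abs{\xi}^3$ by Cauchy--Schwarz, it is enough
to prove
\begin{equation}\label{eq:moments}
 \E\xi^2\ge\nu^2\norm{\bH}_F^2,\qquad
 \E\abs{\xi}^3\le30M^2\nu^2\norm{\bH}_*^3.
\end{equation}

Reading indices modulo $n$, we have
\begin{equation*}
 \xi=\sum_{s=0}^{n-1}e^{2\pi\mathrm{i}ks/n}\,b_s,\qquad
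 b_s:=\sum_{j=1}^n d_{j+s}\overline{d_j}\,H_{j+s,j},
\end{equation*}
so $\E\xi^2=\sum_s\E\abs{b_s}^2$. As $\abs{d}^2$ has variance $\nu^2$, we get
$\E b_0^2\ge\operatorname{Var}(b_0)=\nu^2\sum_jH_{j,j}^2$. Now let $s\ne0$ and
$i\ne j$. Since $\E d=0$, the expectation
$\E[d_{j+s}\overline{d_j}\,\overline{d_{i+s}}d_i]$ vanishes unless $j=i+s$ and
$i=j+s$. In that case $n=2s$ is even, and the expectation is
$\abs{\E d^2}^2=0$. Hence $\E\abs{b_s}^2=\nu^2\sum_j\abs{H_{j+s,j}}^2$, and
summing over $s$ gives the first bound in~\eqref{eq:moments}.

For the second, fix $k$ and a unit vector $\vu$, and expand
$\E\abs{\ip{\vf_k}{\D\vu}}^6$ as a sum over six indices $j_1,\ldots,j_6$. By
the symmetry of $d$, a term vanishes unless the indices can be split into three
pairs of equal ones. By H\"older's inequality, each term has modulus at most
$\E\abs{d}^6\,\abs{u_{j_1}\cdots u_{j_6}}$. There are $15$ pairings, so
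\begin{equation*}
 \E\abs{\ip{\vf_k}{\D\vu}}^6\le15\,\E\abs{d}^6\,\norm{\vu}_2^6\le30M^2\nu^2.
\end{equation*}
Now apply the triangle inequality in $L^3$ to
$\xi=\sum_r\lambda_r\abs{\ip{\vf_k}{\D\vu_r}}^2$.
\end{proof}

\subsubsection{Strong Concavity of Entropy}

A density matrix is a matrix $\brho\in\mH_n$ with $\brho\succeq0$ and
$\tr(\brho)=1$. Its von Neumann entropy $S(\brho):=-\tr(\brho\log\brho)$ is the
Shannon entropy of its eigenvalues. Thus $S$ is continuous and
$0\le S\le\log n$. The next inequality is a well-known consequence of the
quantum Pinsker inequality; see~\cite{KR}. Appendix~\ref{ap:entropy} gives a
short direct proof.

\begin{lemma}\label{lm:entropy}
Any two density matrices $\brho,\brho'$ satisfy
\begin{equation*}
 S\Bigl(\frac{\brho+\brho'}2\Bigr)-\frac{S(\brho)+S(\brho')}2
 \ge\frac18\norm{\brho-\brho'}_*^2.
\end{equation*}
\end{lemma}

\subsection{The Cone of Errors}

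Let $\bP:=\I-\X_0$. If $\Z$ is feasible for~\eqref{eq:PhaseLift}, then the
error $\Z-\X_0$ lies in $\ker\mA$ and in the closed convex cone
\begin{equation*}
 \mC:=\{\bH\in\mH_n:\ \tr(\bH)=0,\ \bP\bH\bP\succeq0\}.
\end{equation*}
For $\bH\in\mC$, put $\W:=\bP\bH\bP$, $\vh:=\bP\bH\x_0$ and
$t:=\tr(\W)=-\x_0^*\bH\x_0\ge0$. Then
\begin{equation}\label{eq:blocks}
 \bH=\W-t\X_0+\vh\x_0^*+\x_0\vh^*.
\end{equation}
This shows that $\norm{\bH}_*\le2t+2\norm{\vh}_2$, while
$\norm{\bH\x_0}_2^2=t^2+\norm{\vh}_2^2$. Therefore
\begin{equation}\label{eq:norms}
 \norm{\bH\x_0}_2\le\norm{\bH}_F\le\norm{\bH}_*\le\sqrt8\,\norm{\bH\x_0}_2,
 \qquad\bH\in\mC.
\end{equation}
In particular $\norm{\bH}_F^4\ge\norm{\bH}_*^4/64$, so~\eqref{eq:lower} gives,
for each fixed $\bH\in\mC$,
\begin{equation}\label{eq:gamma}
 \E\norm{\bH}_{\D}\ge\gamma M^2\norm{\bH}_*,\qquad
 \gamma:=\frac{\nu^2}{1920M^4}.
\end{equation}

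We normalize an error by placing $\bH\x_0$ on the boundary of a cube. Extend
$\vv_1:=\x_0$ to an orthonormal basis $\vv_1,\ldots,\vv_n$ of $\CC^n$, let
$V:=\{\pm\vv_j,\pm\mathrm{i}\vv_j:1\le j\le n\}$, and set
\begin{align*}
 \mK&:=\{\bH\in\mC:\ \re\ip{\vv}{\bH\x_0}\le1\text{ for all }\vv\in V\},\\
 \mK_{\vv}&:=\{\bH\in\mK:\ \re\ip{\vv}{\bH\x_0}=1\},\qquad\vv\in V.
\end{align*}
On $\mK$ we have $\norm{\bH\x_0}_2^2\le2n$. By~\eqref{eq:norms}, the convex set
$\mK$ and its $4n$ faces $\mK_{\vv}$ (some of which are empty) are therefore
compact. If $\bH\in\mC$ is nonzero, then $\bH\x_0\ne0$ by~\eqref{eq:norms}, and
we may divide $\bH$ by $\max_{\vv\in V}\re\ip{\vv}{\bH\x_0}>0$. Thus
\begin{equation}\label{eq:cover}
 \text{every nonzero $\bH\in\mC$ has a positive multiple in some $\mK_{\vv}$.}
\end{equation}

\subsection{The Potential}

For $\bH\in\mK$, the constraint with $\vv=-\x_0$ says that $t\le1$. Hence
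$\brho(\bH):=\W+(1-t)\X_0$ is a density matrix, and it depends affinely on
$\bH$. Our potential is the continuous function
\begin{equation*}
 \Phi(\bH):=\norm{\bH\x_0}_2^2-S(\brho(\bH)),\qquad\bH\in\mK.
\end{equation*}
On a face we have $1\le\norm{\bH\x_0}_2^2\le2n$. Together with
$0\le S\le\log n$ and~\eqref{eq:norms}, this gives
\begin{equation}\label{eq:range}
 1-\log n\le\Phi(\bH)\le2n,\qquad
 \norm{\bH}_*^2\ge\max\{1,\Phi(\bH)\},\qquad\bH\in\mK_{\vv}.
\end{equation}

The next lemma says that $\Phi$ grows quadratically away from a constrained
minimizer, at a rate independent of $n$.

\begin{lemma}\label{lm:growth}
If $\bH$ minimizes $\Phi$ over a convex set $\mN\subset\mK$, then
\begin{equation*}
 \Phi(\bH')-\Phi(\bH)\ge\frac1{12}\norm{\bH'-\bH}_*^2
 \qquad\text{for all }\bH'\in\mN.
\end{equation*}
In particular, the minimizer is unique.
\end{lemma}

\begin{proof}
Put $a:=\norm{(\bH'-\bH)\x_0}_2$ and $b:=\norm{\brho(\bH')-\brho(\bH)}_*$.
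By~\eqref{eq:blocks}, $\bH=\brho(\bH)-\X_0+\vh\x_0^*+\x_0\vh^*$, and likewise
for $\bH'$. Hence $\norm{\bH'-\bH}_*\le2a+b$. Using first the minimality of
$\bH$, and then the parallelogram law and Lemma~\ref{lm:entropy}, we obtain
\begin{align*}
 \frac{\Phi(\bH')-\Phi(\bH)}2
 &\ge\frac{\Phi(\bH)+\Phi(\bH')}2-\Phi\Bigl(\frac{\bH+\bH'}2\Bigr)\\
 &\ge\frac{a^2}4+\frac{b^2}8
 \ge\frac{(2a+b)^2}{24}.\qedhere
\end{align*}
\end{proof}

\subsection{Elimination of a Face}

We now reveal the masks one at a time and show that they rule out a whole face.

\begin{proposition}\label{prop:face}
Under Assumption~\ref{ass:mask}, every $\vv\in V$ satisfies
\begin{equation*}
 \PP(\mK_{\vv}\cap\ker\mA\ne\emptyset)\le n^{39}e^{-\gamma^2L/2}.
\end{equation*}
\end{proposition}

\begin{proof}
There are three steps.

\textbf{Step 1. Successive Minimizers.}
For $0\le\ell\le L$, let
\begin{equation*}
 \mN_\ell:=\{\bH\in\mK_{\vv}:\ \norm{\bH}_{\D_j}=0\text{ for }1\le j\le\ell\}.
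\end{equation*}
These compact convex sets decrease from $\mN_0=\mK_{\vv}$ to
$\mN_L=\mK_{\vv}\cap\ker\mA$. When $\mN_\ell\ne\emptyset$, let $\bH_\ell$ be
the minimizer of $\Phi$ over $\mN_\ell$. It is nonzero, and it is a function of
$\D_1,\ldots,\D_\ell$ only.\footnote{This function is measurable. For a closed
set $B$, the minimum of $\Phi$ over $\mN_\ell\cap B$ (with
$\min\emptyset=+\infty$) is lower semicontinuous in the masks, by compactness.
We have $\bH_\ell\in B$ exactly when this minimum is finite and equals the
minimum over $\mN_\ell$.} For $1\le\ell\le L$, define
\begin{equation*}
 \theta_\ell:=\frac{\norm{\bH_{\ell-1}}_{\D_\ell}}{M^2\norm{\bH_{\ell-1}}_*}
 \quad\text{if }\mN_{\ell-1}\ne\emptyset,\qquad
 \theta_\ell:=1\quad\text{otherwise}.
\end{equation*}
The mask $\D_\ell$ is independent of the earlier ones, and $\gamma\le1$.
So~\eqref{eq:upper} and~\eqref{eq:gamma} give
\begin{equation}\label{eq:theta}
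 0\le\theta_\ell\le1,\qquad
 \E[\theta_\ell\mid\D_1,\ldots,\D_{\ell-1}]\ge\gamma.
\end{equation}

\textbf{Step 2. Growth of the Minimum.}
We claim that
\begin{equation}\label{eq:budget}
 \mN_L\ne\emptyset\quad\Longrightarrow\quad
 \sum_{\ell=1}^L\theta_\ell^2\le39\log n.
\end{equation}
Suppose that $\mN_L\ne\emptyset$, so that every $\bH_\ell$ is defined, and
write $\phi_\ell:=\Phi(\bH_\ell)$. Since $\norm{\bH_\ell}_{\D_\ell}=0$, the
bound~\eqref{eq:upper} yields
\begin{equation*}
 \norm{\bH_\ell-\bH_{\ell-1}}_*
 \ge M^{-2}\norm{\bH_\ell-\bH_{\ell-1}}_{\D_\ell}
 =\theta_\ell\norm{\bH_{\ell-1}}_*.
\end{equation*}
As $\bH_\ell\in\mN_{\ell-1}$, Lemma~\ref{lm:growth} and~\eqref{eq:range} now
give
\begin{equation*}
 \phi_\ell-\phi_{\ell-1}\ge\varepsilon_\ell\mu_\ell,\qquad\text{where }
 \varepsilon_\ell:=\frac{\theta_\ell^2}{12},\quad
 \mu_\ell:=\max\{1,\phi_{\ell-1}\}.
\end{equation*}
So the minimum grows additively below $1$ and geometrically above $1$. One
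integral accounts for both regimes. For
$s\le\phi_{\ell-1}+\varepsilon_\ell\mu_\ell$ we have
$\max\{1,s\}\le(1+\varepsilon_\ell)\mu_\ell$, and hence
\begin{equation*}
 \int_{\phi_{\ell-1}}^{\phi_\ell}\frac{\mathrm{d}s}{\max\{1,s\}}
 \ge\frac{\varepsilon_\ell}{1+\varepsilon_\ell}\ge\frac{\theta_\ell^2}{13}.
\end{equation*}
Summing over $\ell$ and using the range of $\Phi$ in~\eqref{eq:range}, we get
\begin{equation*}
 \frac1{13}\sum_{\ell=1}^L\theta_\ell^2
 \le\int_{1-\log n}^{2n}\frac{\mathrm{d}s}{\max\{1,s\}}
 =\log n+\log(2n)\le3\log n,
\end{equation*}
which is~\eqref{eq:budget}.

\textbf{Step 3. Probability of Survival.}
We have $e^{-s}\le1-s/2$ on $[0,1]$. By~\eqref{eq:theta} and Jensen's
inequality,
\begin{equation*}
 \E\bigl[e^{-\theta_\ell^2}\bigm|\D_1,\ldots,\D_{\ell-1}\bigr]
 \le1-\gamma^2/2\le e^{-\gamma^2/2}.
\end{equation*}
Combining~\eqref{eq:budget} with Markov's inequality, and then conditioning
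successively, we conclude that
\begin{equation*}
 \PP(\mN_L\ne\emptyset)
 \le n^{39}\,\E\exp\Bigl(-\sum_{\ell=1}^L\theta_\ell^2\Bigr)
 \le n^{39}e^{-\gamma^2L/2}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If~\eqref{eq:PhaseLift} has a feasible point $\Z\ne\X_0$, then $\Z-\X_0$ is a
nonzero element of $\mC\cap\ker\mA$. By~\eqref{eq:cover}, $\ker\mA$ then meets
one of the $4n$ faces $\mK_{\vv}$. Since $86\cdot1920^2\le4\cdot10^8$, the
hypothesis on $L$ gives $\gamma^2L/2\ge43\,\omega\log n$. By
Proposition~\ref{prop:face} and $4n\le n^3$, the probability that such a $\Z$
exists is at most
\begin{equation*}
 4n\cdot n^{39}e^{-\gamma^2L/2}\le n^{42-43\omega}\le n^{-\omega}.
\end{equation*}
The matrix $\X_0$ is always feasible, and it determines $\x_0$ up to a global
phase. \qed

\section{Discussion}

The argument shows where the logarithm in the theorem of Huang and Li comes
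from. The integral in Step~2 equals $\log n+\log(2n)$. The first term is the
range of the entropy. The second counts the scales of $\norm{\bH\x_0}_2^2$
between the center and a corner of a face of the cube. Because one potential
tracks both quantities, the two costs are added. Like golfing, the proof tests
fresh masks against an object determined by the earlier ones, but here an
unhelpful mask cannot undo any progress. This is why no batches or repeated
trials are needed. Tangent directions need no separate treatment either, since
the faces include the matrices with $\W=0$.

As in~\cite{HL}, the signal is fixed before the masks are drawn. The potential
depends on $\x_0$, and the proof does not give a guarantee for all signals at
once. Nor does it produce the quantitative dual certificate on which the
stability analysis of~\cite{CJWX} relies. It would be worthwhile to see whether
a potential argument can also give sharp error bounds under noise.

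\appendix

\section{Proof of the Entropy Inequality}\label{ap:entropy}

For completeness, we prove Lemma~\ref{lm:entropy} by the standard computation
of the second derivative of the entropy.

\begin{proof}
By continuity we may assume that $\brho$ and $\brho'$ are positive definite.
Put $\bDelta:=\brho'-\brho$, $\brho_s:=\brho+s\bDelta$ and
$\psi(s):=-S(\brho_s)$ for $0\le s\le1$. It suffices to show that
$\psi''\ge\norm{\bDelta}_*^2$. Indeed, $\psi(s)-s^2\norm{\bDelta}_*^2/2$ is
then convex, and comparing its values at $0,\frac12,1$ gives the lemma.

Since $\tr(\bDelta)=0$, we have $\psi'(s)=\tr(\bDelta\log\brho_s)$.
Differentiate the formula
$\log\brho_s=\int_0^\infty[(1+r)^{-1}\I-(\brho_s+r\I)^{-1}]\,\mathrm{d}r$, and
write all matrices in an orthonormal eigenbasis of $\brho_s$, with eigenvalues
$\lambda_1,\ldots,\lambda_n$. This gives
\begin{equation*}
 \psi''(s)=\sum_{i,j}\int_0^\infty
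 \frac{\abs{\Delta_{i,j}}^2\,\mathrm{d}r}{(\lambda_i+r)(\lambda_j+r)}
 \ge\sum_{i,j}\frac{2\abs{\Delta_{i,j}}^2}{\lambda_i+\lambda_j},
\end{equation*}
because $(\lambda_i+r)(\lambda_j+r)\le(\frac{\lambda_i+\lambda_j}2+r)^2$.
Choose a unitary matrix $\bU$ with $\tr(\bU\bDelta)=\norm{\bDelta}_*$. Its rows
and columns are unit vectors, so
$\sum_{i,j}\frac{\lambda_i+\lambda_j}2\abs{U_{j,i}}^2=\tr(\brho_s)=1$. By
Cauchy--Schwarz,
\begin{equation*}
 \norm{\bDelta}_*^2=\Bigl|\sum_{i,j}U_{j,i}\Delta_{i,j}\Bigr|^2
 \le\sum_{i,j}\frac{2\abs{\Delta_{i,j}}^2}{\lambda_i+\lambda_j}
 \le\psi''(s).\qedhere
\end{equation*}
\end{proof}

\end{document}
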